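\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\QQ{{\mathbb Q}}
\def\XX{{\mathbb X}}
\def\A{{\mathcal A}}
\def\E{{\mathcal E}}
\def\N{{\mathcal N}}
\def\T{{\mathcal T}}
\def\OO{{\mathcal O}}
\def\dd{{\mathbf d}}
\def\ls{\lesssim}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{The product assumption on manifolds: curvature and algebraicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
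In approximation theory on a compact manifold, finite sums of Laplace eigenfunctions take the place of polynomials.
A common hypothesis is that the product of two such sums of order $n$ has order $A^*n$, either exactly or up to a rapidly decreasing error.
We ask what this hypothesis says about the manifold, and prove two rigidity theorems that hold in every dimension and for every smooth weight.
The approximate hypothesis is always true for $A^*>2$.
We show that at the critical value $A^*=2$ it forces nonnegative sectional curvature.
More generally, if products decay at the exponential rate $\tau$ beyond the frequency $2n$, then the curvature is at least $-\pi^2/(4\tau^2)$, and this bound is sharp.
We then show that the exact hypothesis, with any $A^*$ or with no bound on the order at all, forces the manifold to be algebraic.
A diffusion map identifies it with a nonsingular component of a real algebraic variety, on which the metric and all the eigenfunctions are rational.
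The algebra of eigenfunctions becomes finitely generated once the squared Jacobian of the diffusion map is inverted.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many methods in machine learning start from the premise that the data lie on an unknown compact manifold.
Such a manifold comes with no coordinates, and hence with no polynomials.
Diffusion geometry supplies both from the eigenfunctions of a Laplacian, weighted according to the sampling density.
The first few eigenfunctions serve as coordinates \cite{CL}, and the span $\Pi_n$ of those with frequency below $n$ serves as the space of polynomials of degree below $n$ \cite{MM}.

The elements of $\Pi_n$, called diffusion polynomials, obey the usual direct and converse theorems of approximation.
It is much less clear how they multiply.
The \emph{strong product assumption} is that $\Pi_n\cdot\Pi_n\subseteq\Pi_{A^*n}$ for some constant $A^*$, and the \emph{product assumption} allows an error that decreases faster than every power of $n$.
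The latter underlies the characterization of local smoothness in \cite{Mh}.
The former is a hypothesis of the theorem of Mhaskar and O'Dowd \cite{MO} on local transfer learning from one data space to another.
These authors report that they can neither prove the assumption in general nor find a case where it fails.

Several positive results are available.
The strong assumption holds on compact homogeneous manifolds \cite{GP}; see also \cite{FM}.
On a general smooth manifold, a product of eigenfunctions is essentially confined to the frequencies allowed by the triangle inequality \cite{BGT, Wy}; see also \cite{LSS}.
Beyond these frequencies it decays exponentially on hyperbolic manifolds \cite{Sa, BR, KS}, and on all real analytic manifolds \cite{Ze}.
Lower bounds in the hyperbolic case were obtained by representation theory \cite{Re}.

The converse direction has been taken up only recently.
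Following \cite{SS}, Greilhuber and Speciel \cite{GS} proved that exponential decay at some rate characterizes the analytic metrics, and that a uniform bound on the number of terms in a product characterizes the flat ones.
They also found metrics on $\mathbb S^7$ that are not locally homogeneous although their eigenfunctions span an algebra, and they asked whether such an algebra is always finitely generated.
In the work of Bakry, Orevkov and Zani \cite{BOZ}, the eigenfunctions are assumed from the outset to be ordinary polynomials.

This paper deals with two questions: (1) what does the constant $A^*$, or the rate of decay, say about the geometry, and (2) if diffusion polynomials multiply like polynomials, must they come from ordinary polynomials?

For the first question, we prove a sharp lower bound for the sectional curvature in terms of the rate of decay (Theorem~\ref{theo:curv}).
In particular, the familiar rule that multiplication at most doubles the degree can hold only in nonnegative curvature, and it restricts the topology as well.
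For the second, we prove that a manifold whose eigenfunctions span an algebra is a real algebraic manifold with rational eigenfunctions (Theorem~\ref{theo:alg}).
This answers the question of finite generation in all dimensions, up to the inversion of one explicit positive function.

Section~\ref{sec:setup} contains the definitions and examples.
The two theorems are stated in Sections~\ref{sec:curv} and~\ref{sec:alg} and proved, independently of each other, in Section~\ref{sec:proofs}.
The Appendix collects the standard facts about Gaussian beams and Pick functions that we use.

\section{Diffusion polynomials and their products}\label{sec:setup}

Let $\XX$ be a smooth, compact, connected Riemannian manifold of dimension $q\ge2$, without boundary.
Let $d\mu^*=\rho\,d\mathrm{vol}$ be a probability measure with a smooth density $\rho>0$, and put
\[
Lf=-\rho^{-1}\operatorname{div}(\rho\nabla f).
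\]
For constant $\rho$ this is the Laplace--Beltrami operator.
We fix a real orthonormal basis $\{\phi_k\}$ of $L^2(\mu^*)$ with $L\phi_k=\lambda_k^2\phi_k$ and $0=\lambda_0<\lambda_1\le\cdots$, and write
\[
\Pi_n=\mathsf{span}\{\phi_k:\lambda_k<n\},\qquad \A=\bigcup_{n>0}\Pi_n,\qquad \Phi_n=(\phi_k)_{\lambda_k<n}.
\]
Since $\A$ is dense in $C^\infty(\XX)$, the \emph{diffusion map} $\Phi_n$ is an embedding for large $n$.
The metric is recovered from products by
\begin{equation}\label{eq:gamma}
\Gamma(f,g):=\langle\nabla f,\nabla g\rangle=\tfrac12\big(fLg+gLf-L(fg)\big).
\end{equation}
We measure the spread of products by
\[
\E(n,m)=\max_{\lambda_j,\lambda_k<n}\ \min_{P\in\Pi_m}\|\phi_j\phi_k-P\|_2 .
\]

\noindent\textbf{The constant convention.}
\emph{We write $A\ls B$ if $A\le cB$, where $c$ may depend on the manifold and on the parameters fixed in the argument at hand, but not on the frequencies. The notation $A\sim B$ stands for $A\ls B\ls A$.}
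\medskip

We will use the standard bounds $\dim\Pi_n\ls n^q$ and $\|P\|_\infty\ls n^{q/2}\|P\|_2$ for $P\in\Pi_n$, $n\ge1$.

\begin{definition}[\cite{Mh, MO}]\label{def:prod}
The \textbf{product assumption} holds with the constant $A^*$ if $\E(n,A^*n)\ls n^{-S}$ for every $S>0$.
The \textbf{strong product assumption} holds with the constant $A^*$ if $\E(n,A^*n)=0$ for every $n>0$.
\end{definition}

In \cite{MO} the error is measured in the uniform norm, which dominates the norm used here.

\begin{example}\label{ex:biquotient}
Let $G$ be a compact connected Lie group with a bi-invariant metric, and let a closed subgroup of $G\times G$ act freely on $G$.
Give the quotient $\XX$ the quotient metric and the image of Haar measure.
Its eigenfunctions are the invariant eigenfunctions on $G$, which are matrix coefficients of representations $\pi$.
If $\{X_i\}$ is an orthonormal basis of the Lie algebra, the largest frequency in $\pi$ is the norm of the map $v\mapsto(d\pi(X_i)v)_i$.
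This norm is subadditive under tensor products, so the strong product assumption holds with $A^*=2$.
The example covers flat tori, round spheres, all normal homogeneous spaces, and the exotic sphere of Gromoll and Meyer.
\end{example}

\begin{example}\label{ex:berger}
Stretch the Hopf fibres of the unit sphere $\mathbb S^3$ by a factor $s>1$.
The Laplacian preserves the spherical harmonics of degree $k$, and has on them the eigenvalues $k(k+2)-(1-s^{-2})m^2$ with $|m|\le k$.
The frequencies lie between $k/s$ and $\sqrt3\,k$, so the strong product assumption holds with $A^*=2\sqrt3\,s$.
The horizontal planes have curvature $4-3s^2$.
Thus the strong product assumption with an unspecified constant is compatible with some negative curvature.
\end{example}

\section{The critical constant and curvature}\label{sec:curv}

The product assumption holds for every $A^*>2$ and for no $A^*<2$.
This is the triangle inequality for frequencies studied in \cite{Wy}, and the wave front set argument behind it is not affected by a smooth weight.
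The only constant that can distinguish between manifolds is therefore $A^*=2$.
Our first main theorem concerns the behavior of products just beyond the frequency $2n$.

\begin{theorem}\label{theo:curv}
Let $\tau>0$ and $b\ge0$. Suppose that for every $S>0$,
\begin{equation}\label{eq:decay}
\E(n,2n+r)\ls n^be^{-\tau r}+n^{-S},\qquad n\ge1,\ r\ge0 .
\end{equation}
Then every sectional curvature of $\XX$ is at least $-\pi^2/(4\tau^2)$.
\end{theorem}

\begin{corollary}\label{cor:two}
Suppose that the product assumption holds with $A^*=2$.\\
{\rm (a)} The sectional curvature of $\XX$ is nonnegative.\\
{\rm (b)} For each $x\in\XX$, the map $\exp_x$ is $1$-Lipschitz on the whole tangent space.\\
{\rm (c)} The geodesic flow has zero topological entropy. If $\XX$ is simply connected, then it is rationally elliptic; that is, $\sum_k\dim(\pi_k(\XX)\otimes\QQ)<\infty$.
\end{corollary}

\begin{example}\label{ex:hyperbolic}
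The constant $\pi^2/4$ in Theorem~\ref{theo:curv} is best possible, by the known estimates on hyperbolic manifolds.
Let $\XX$ have constant curvature $-1$ and let $\rho$ be constant.
The eigenfunctions extend holomorphically to the complex neighborhood of $\XX$ formed by the points $\gamma(is)$, where $\gamma$ is a unit speed geodesic and $0\le s<\pi/2$.
For $f$ holomorphic there, the mean of $|f(\gamma(is))|^2$ over all $\gamma$ equals $\sum_k|\langle f,\phi_k\rangle|^2\omega_k(2is)$, where $\omega_k$ is the spherical function with eigenvalue $\lambda_k^2$ (cf.\ \cite{BR, KS}).
Moreover, $\omega_k(2is)\sim(1+\lambda_k)^{-(q-1)/2}e^{2s\lambda_k}$, locally uniformly for $0<s<\pi/2$.

The mean value inequality on balls of radius $\sim1/n$ now gives $|\phi_j(\gamma(is))|\ls n^qe^{sn}$ for $\lambda_j<n$.
Applying the formula for the mean to $f=\phi_j\phi_k$ yields \eqref{eq:decay} for every $\tau<\pi/2$.
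Theorem~\ref{theo:curv} excludes every $\tau>\pi/2$.
\end{example}

\begin{remark}
The bound $-\pi^2/(4\tau^2)$ is the one that Lempert and Sz\H{o}ke \cite{LS} obtained for analytic manifolds having a Grauert tube of radius $\tau$.
Our last step, from a positivity property of Jacobi fields to the curvature, is theirs.
For entire tubes, rational ellipticity was proved by Chen \cite{Ch}.
What is new here is that the positivity follows from the multiplication table of the eigenfunctions, with no complexification given in advance.
We do not claim a converse to Theorem~\ref{theo:curv}.
\end{remark}

\section{The strong product assumption and algebraicity}\label{sec:alg}

The strong product assumption implies that $\A$ is closed under multiplication, and this is all that we assume in this section.
By \eqref{eq:gamma}, $\A$ is then closed under $\Gamma$ as well.
For $F=(F_1,\dots,F_q)\in\A^q$ put
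\[
\Delta_F=\det\big(\Gamma(F_i,F_j)\big)\in\A .
\]
If $\Psi:\XX\to\RR^m$ is an immersion with components in $\A$, let $J_\Psi$ be the sum of $\Delta_F$ over all sets $F$ of $q$ components of $\Psi$.
This is the squared Jacobian of $\Psi$. It belongs to $\A$ and is positive on $\XX$.

\begin{theorem}\label{theo:alg}
Suppose that $\A$ is closed under multiplication.\\
{\rm (a)} If $\Delta_F\not\equiv0$, then $\A[1/\Delta_F]$ is a finitely generated algebra, \'etale over $\RR[F_1,\dots,F_q]$.
In particular, any $q+1$ diffusion polynomials satisfy a nontrivial polynomial equation.\\
{\rm (b)} For every immersion $\Psi$ with components in $\A$, the algebra $\A[1/J_\Psi]$ is finitely generated.\\
{\rm (c)} For all large $n$, the Zariski closure $V$ of $\Phi_n(\XX)$ is an irreducible real variety of dimension $q$, and $\Phi_n(\XX)$ is a connected component of $V(\RR)$ consisting of nonsingular points.
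Every eigenfunction is a polynomial in $\Phi_n$ divided by a power of $J_\Psi$, and the metric is a rational tensor on $V$.\\
{\rm (d)} There is a finitely generated field $\Bbbk\subset\RR$ such that every eigenvalue of $L$ is algebraic over $\Bbbk$, and all its conjugates over $\Bbbk$ are eigenvalues of the same multiplicity.
\end{theorem}

\begin{remark}
The theorem gives obstructions to the strong product assumption that can be checked on any open set.
All scalar polynomial invariants of the curvature and its covariant derivatives are rational functions on $V$, so any $q+1$ of them are algebraically dependent.
Part (d) is an obstruction involving only the spectrum.
\end{remark}

\begin{remark}
Open problem~1 of \cite{GS} asks whether $\A$ itself is finitely generated.
By (b), this is so whenever $J_\Psi$ is constant for some $\Psi$, for example when finitely many diffusion polynomials give an isometric immersion.
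We have not been able to remove the denominator in general.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{theo:curv}}

We multiply two wave packets moving along a geodesic and test the product against a third packet of twice the frequency.
To leading order, the result is the amplitude of the packet.
The hypothesis \eqref{eq:decay} will show that this amplitude extends holomorphically in time.

Fix a unit speed geodesic $\gamma:\RR\to\XX$ and a parallel orthonormal frame of $\dot\gamma^\perp$.
Let $R(t)$ be the matrix of the curvature operator in this frame, so that for $|v|=1$ the number $v^TR(t)v$ is the curvature of the plane spanned by $v$ and $\dot\gamma(t)$.
Let $Y_0,Y_1$ solve $Y''+RY=0$ with
\[
Y_0(0)=I,\quad Y_0'(0)=0,\qquad Y_1(0)=0,\quad Y_1'(0)=I .
\]
Let $\mathfrak S$ be the set of complex symmetric matrices $Z$ of size $q-1$ with $\im Z>0$.
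For $Z\in\mathfrak S$ the matrix $Y=Y_0+Y_1Z$ is invertible for all real $t$, and we put
\begin{equation}\label{eq:amp}
a_Z(t)=\big(\rho(\gamma(t))\det(Y_0(t)+Y_1(t)Z)\big)^{-1/2},
\end{equation}
taking the continuous branch with $a_Z(0)>0$.
With $u_\lambda$ as in Proposition~\ref{prop:beam} and $U_\lambda(t)=e^{-it\sqrt L}u_\lambda$, define
\begin{equation}\label{eq:I}
I_\lambda(t)=\lambda^{(q+1)/2}\int_\RR\int_\XX\lambda^{-\sigma^2}\,U_\lambda(t+\sigma)\,U_\lambda(t-\sigma)\,\overline{U_{2\lambda}(t)}\,d\mu^*\,d\sigma,\qquad\lambda\ge2 .
\end{equation}
The average over $\sigma$ makes the frequencies of the first two factors nearly equal, which is needed because \eqref{eq:decay} involves only the larger of them.

\begin{lemma}\label{lem:asymp}
Let $Z\in\mathfrak S$ and $T,D>0$.
If the time interval in Proposition~\ref{prop:beam} is taken long enough, then uniformly for $|t|\le T$,
\begin{equation}\label{eq:asymp}
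I_\lambda(t)=c_Z\,a_Z(t)+\sum_{\beta,m}c_{\beta,m}(t)\,\lambda^{-\beta}(\log\lambda)^m+O(\lambda^{-D}).
\end{equation}
Here $c_Z>0$ depends only on $Z$, the sum is finite, each $\beta$ is positive, and each $m$ is a nonnegative integer.
The pairs $(\beta,m)$ do not depend on $t$.
\end{lemma}

\begin{proof}
The integral of the triple product over $\XX$ is $O(\lambda^{q/2})$ for all real $t,\sigma$.
Choose $T_1$ with $T_1^2\ge D+q+1$.
At the cost of $O(\lambda^{-D})$ we may insert a smooth cutoff in $\sigma$ that equals $1$ for $|\sigma|\le T_1$ and $0$ for $|\sigma|\ge T_1+1$.
We then apply Proposition~\ref{prop:beam} for times up to $T+T_1+1$.
This turns \eqref{eq:I} into an oscillatory integral in $(\sigma,x)$ with the phase $\lambda\Theta$, where
\[
\Theta(\sigma,x)=\psi(t+\sigma,x)+\psi(t-\sigma,x)-2\overline{\psi(t,x)} .
\]
By \eqref{eq:phase},
\begin{equation}\label{eq:imtheta}
d(x,\gamma(t+\sigma))^2+d(x,\gamma(t-\sigma))^2+d(x,\gamma(t))^2\ls\im\Theta .
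\end{equation}

Suppose that $\im\Theta=0$ and $\nabla_x\Theta=0$.
Then $x=\gamma(t)=\gamma(t\pm\sigma)$ and $\dot\gamma(t+\sigma)+\dot\gamma(t-\sigma)=2\dot\gamma(t)$.
These three unit vectors must be equal, so $\sigma$ is zero or a period of $\gamma$.
There are finitely many such $\sigma$ in the support of the cutoff, and they do not depend on $t$.
At each of the points $(\sigma,\gamma(t))$ so obtained, $\Theta=0$ and $d\Theta=0$.
The Hessian there is nonsingular, because its imaginary part is positive definite by \eqref{eq:imtheta}.

We apply the method of stationary phase \cite[Theorems~7.7.1 and~7.7.5]{Ho}.
Every derivative of $\lambda^{-\sigma^2}$ in $\sigma$ is $\lambda^{-\sigma^2}$ times a polynomial in $\sigma$ and $\log\lambda$.
Hence a critical point contributes terms $\lambda^{-\sigma^2-j}(\log\lambda)^m$ with integers $j\ge0$, and $m=0$ when $j=0$.
This gives an expansion of the form \eqref{eq:asymp}, whose leading term comes from $\sigma=0$, $j=0$.

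It remains to compute this term.
The phase is even in $\sigma$, and $\Theta(0,x)=4i\im\psi(t,x)$.
By \eqref{eq:hess}, its Hessian at $(0,\gamma(t))$ satisfies
\[
\det(\Theta''/i)=2\cdot4^q\det\im(Y'Y^{-1})=2\cdot4^q\,\frac{\det\im Z}{|\det Y|^2},
\]
and $\Theta''/i$ is real and positive definite.
The leading term is therefore a positive constant times $|\det Y|\,\rho\,|a_Z|^2a_Z$, and this expression equals $a_Z$.
\end{proof}

The next lemma is in the spirit of Bernstein's converse theorem for analytic functions; a related argument appears in \cite[Lemma~3.7]{GS}.
Removing all the lower order terms from \eqref{eq:asymp} is what allows us to reach the full strip $\Sigma=\{t\in\CC:-\tau<\im t<0\}$.

\begin{lemma}\label{lem:cont}
Assume \eqref{eq:decay}. For each $Z\in\mathfrak S$, the function $a_Z$ has a continuous extension to $\Sigma\cup\RR$ that is holomorphic in $\Sigma$.
\end{lemma}

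\begin{proof}
Fix $T,D$ as in Lemma~\ref{lem:asymp}.
Write $c_{jkl}=\int\phi_j\phi_k\phi_l\,d\mu^*$, $p_j=\langle u_\lambda,\phi_j\rangle$ and $p_l'=\langle u_{2\lambda},\phi_l\rangle$.
Integrating over $\sigma$ in \eqref{eq:I}, we get
\begin{equation}\label{eq:spectral}
I_\lambda(t)=\lambda^{(q+1)/2}\sqrt{\frac\pi{\log\lambda}}\sum_{j,k,l}c_{jkl}\,p_jp_k\overline{p_l'}\,\exp\Big(it(\lambda_l-\lambda_j-\lambda_k)-\frac{(\lambda_j-\lambda_k)^2}{4\log\lambda}\Big).
\end{equation}
There are $O(\lambda^{3q})$ terms, all the frequencies are $\sim\lambda$, and $p_j,p_l'=O(1)$.
For each term put $n=\max(\lambda_j,\lambda_k)+1$ and $r=\lambda_l-2n$, so that
\[
\lambda_l-\lambda_j-\lambda_k=r+2+|\lambda_j-\lambda_k| .
\]
We always have $|c_{jkl}|\ls\lambda^{q/2}$. If $r\ge0$, then $|c_{jkl}|\le\E(n,2n+r)$, since $\phi_l\perp\Pi_{\lambda_l}$.

Let $\tilde I_\lambda$ be obtained from \eqref{eq:spectral} by deleting the terms with $e^{\tau r}>\lambda^S$.
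These terms have $|c_{jkl}|\ls\lambda^{b-S}$.
Taking $S$ large, we get $\tilde I_\lambda=I_\lambda+O(\lambda^{-D})$ on the real line.
The remaining terms satisfy $|c_{jkl}|e^{yr}\ls\lambda^{b+q/2}$ for $0\le y\le\tau$.
Also $\exp(ys-s^2/(4\log\lambda))\le\lambda^{y^2}$ for all real $s$.
Thus $\tilde I_\lambda$ is an entire function, and
\[
|\tilde I_\lambda(t)|\ls\lambda^B\quad\text{on }\overline\Sigma,\qquad B=4q+1+b+\tau^2 .
\]
The exponent $B$ does not depend on $D$.

Choose a polynomial $\sum_ih_iz^i$ that equals $1/c_Z$ at $z=1$ and vanishes to order $m+1$ at $z=2^{-\beta}$ for each pair $(\beta,m)$ in \eqref{eq:asymp}.
In $H_\lambda=\sum_ih_i\tilde I_{2^i\lambda}$ all the lower order terms cancel, so that
\[
H_\lambda=a_Z+O(\lambda^{-D})\quad\text{on }[-T,T],\qquad H_\lambda=O(\lambda^B)\quad\text{on }\overline\Sigma .
\]
Let $\omega$ be the harmonic measure of $[-T,T]$ in $\Sigma$. The two constants theorem gives
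\[
|H_{2\lambda}(t)-H_\lambda(t)|\ls\lambda^{B-(B+D)\omega(t)} .
\]
Therefore, as $i\to\infty$, the functions $H_{2^i}$ converge uniformly on the union of $(-T,T)$ with the set $\{\omega>(B+1)/(B+D)\}$.
For $D>1$ this set is connected by the maximum principle, and it contains the part of $\Sigma$ near each point of $(-T,T)$.
The limit is a holomorphic extension of $a_Z$, and is determined by its boundary values.
As $D\to\infty$ these sets exhaust $\Sigma$. Since $T$ is arbitrary, the lemma follows.
\end{proof}

Where $Y_1$ is invertible, let $G=Y_1^{-1}Y_0$.
The Jacobi equation and the constancy of Wronskians show that $G$ is symmetric and that
\begin{equation}\label{eq:G}
G'=-(Y_1^TY_1)^{-1},\qquad G(t)=\frac It-\frac t3R(0)+O(t^2)\quad(t\to0).
\end{equation}

\begin{lemma}\label{lem:pick}
Assume \eqref{eq:decay}. For each $v\in\RR^{q-1}$, the function $v^TGv$ has a holomorphic extension to $\Sigma$ with nonnegative imaginary part.
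The extension is continuous at the real points where $Y_1$ is invertible.
\end{lemma}

\begin{proof}
For real $t$, the function $a_Z(t)^{-2}$ is a polynomial in $Z$ of degree at most $q-1$.
Its coefficients are fixed linear combinations of its values at finitely many points of $\mathfrak S$.
By Lemma~\ref{lem:cont}, they extend meromorphically to $\Sigma$, continuously near the real line.
With $\delta=\rho(\gamma)\det Y_1$ we have
\begin{equation}\label{eq:det}
a_Z^{-2}=\delta\det(G+Z).
\end{equation}
The two highest homogeneous parts of this polynomial are $\delta\det Z$ and $\delta\tr(G\operatorname{adj}Z)$.
The matrices $\operatorname{adj}Z$ span the symmetric matrices, so $\delta$ and $G$ extend meromorphically to $\Sigma$.
The identity \eqref{eq:det} persists there for every $Z\in\mathfrak S$.

Let $t\in\Sigma$ be a pole of neither $\delta$ nor $G$.
Since $a_Z(t)$ is finite, $G(t)+Z$ is invertible for every $Z\in\mathfrak S$.
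Suppose that $v^T(\im G(t))v<0$, and put $w=-(\im G(t))v$, so that $v^Tw>0$.
With $P$ the orthogonal projection onto $v^\perp$, the matrix
\[
Z=-\re G(t)+i\Big(\frac{ww^T}{v^Tw}+P\Big)
\]
belongs to $\mathfrak S$ and satisfies $(G(t)+Z)v=0$, a contradiction.
Hence $\im(v^TGv)\ge0$ off a discrete set. A meromorphic function with this property has no poles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:curv}]
Let $|v|=1$ and $\kappa=\pi/(2\tau)$.
The function $w=\kappa^{-1}\tanh\kappa t$ maps $\Sigma$ conformally onto the lower half plane, and $1/w=1/t+\kappa^2t/3+O(t^3)$.
By \eqref{eq:G}, for small real $w$,
\[
v^TGv=\frac1w-\frac{v^TR(0)v+\kappa^2}3\,w+O(w^2).
\]
Lemma~\ref{lem:pick} and Proposition~\ref{prop:pick} give $v^TR(0)v\ge-\kappa^2$. Both $\gamma$ and $v$ are arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Here \eqref{eq:decay} holds for every $\tau$, which proves (a).

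Lemma~\ref{lem:pick} now applies in the whole lower half plane.
By Proposition~\ref{prop:pick} and \eqref{eq:G}, $(Y_1^TY_1)^{-1}\ge t^{-2}I$ wherever $Y_1$ is invertible.
By continuity, $\|Y_1(t)\|\le|t|$ for all $t$.
The differential of the exponential map at $t\dot\gamma(0)$ is $\operatorname{diag}(1,Y_1(t)/t)$, so (b) follows.

Let $n_T(x,y)$ be the number of geodesics from $x$ to $y$ of length at most $T$.
By (b) and the area formula, $\int n_T(x,y)\,d\mathrm{vol}(y)\ls T^q$.
Ma\~n\'e's formula states that the topological entropy is the exponential growth rate of $\iint n_T$, so the entropy is zero.
If $\XX$ is simply connected, a theorem of Gromov bounds the sum of the first $m$ Betti numbers of its loop space by $n_{cm}(x,y)$ for almost all $y$.
These sums therefore grow polynomially, which implies rational ellipticity. See \cite{Pa} for all three facts.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:alg}}

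From now on $\A$ is an algebra.
We first show that its field of fractions is finitely generated, using the positivity of the metric.
We then show that this field has transcendence degree $q$, using the compactness of $\XX$.
The rest is commutative algebra.

Let $F\in\A^q$ with $\Delta=\Delta_F\not\equiv0$.
Where $\Delta\ne0$, the $F_i$ are local coordinates, and
\begin{equation}\label{eq:Lcoord}
L=-\sum g^{ij}\partial_i\partial_j+\sum(LF_i)\partial_i,\qquad g^{ij}=\Gamma(F_i,F_j).
\end{equation}
Let $W=\Pi_n$, with $n$ so large that $W$ contains all $F_i$ and $g^{ij}$ and separates the points of $\XX$.
By \eqref{eq:Lcoord}, the eigenfunctions in $W$ solve an elliptic system with polynomial nonlinearity.
They are therefore real analytic functions of $F$ \cite{Mo}.
Since $n$ can be increased, and such charts cover $\XX$, the manifold has an analytic structure in which all elements of $\A$ are analytic.
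In particular, $\A$ and $\A\otimes\CC$ are integral domains. Let $K$ be the field of fractions of $\A$.

Since $\sum_jg^{ij}\partial_j=\Gamma(F_i,\cdot)$, the $\partial_i$ are commuting derivations of $\A[1/\Delta]$.
Fix a basis $w_1,\dots,w_m$ of $W$, and call $\partial^\alpha w_k$ a \emph{jet of order} $|\alpha|$.
Let $R_N$ be the algebra generated by the jets of order at most $N$, and let $R_\infty=\bigcup R_N$. Then
\begin{equation}\label{eq:sandwich}
\A\subseteq R_\infty\subseteq\A[1/\Delta].
\end{equation}
To see the first inclusion, note that $\A\cap R_\infty$ is invariant under $L$, so it is the sum of its intersections with the eigenspaces.
It is dense in $L^2(\mu^*)$ by the Stone--Weierstrass theorem, so it contains every eigenspace.

For $N\ge1$, let $R_N'$ be the $R_{N-1}$-module generated by $1$ and the jets of order $N$.
For a tensor $X$ with $N$ indices, write
\[
|X|^2=\sum g^{i_1j_1}\cdots g^{i_Nj_N}X_{i_1\dots i_N}X_{j_1\dots j_N}.
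\]
The following iterated form of Bochner's identity is the basis of the proof.

\begin{lemma}\label{lem:bochner}
There is $N_0$ such that $|\partial^Nw|^2\in R_N'$ for all $w\in W$ and $N\ge N_0$.
\end{lemma}

\begin{proof}
Apply $\partial^\alpha$, $|\alpha|=N$, to the expression \eqref{eq:Lcoord} for $Lw_k\in W$.
This shows that $L\theta\in R_{N+1}'$ for every jet $\theta$ of order $N$.
The rule $L(fg)=fLg+gLf-2\sum g^{ij}\partial_if\,\partial_jg$ then gives $LR_N\subseteq R_{N+1}$ and $LR_N'\subseteq R_{N+1}'$.
For $p\in R_0$ and jets $\theta,\theta'$ of order $N\ge1$, it also gives
\[
L(p\theta\theta')\equiv-2p\sum g^{ij}\partial_i\theta\,\partial_j\theta'\pmod{R_{N+1}'} .
\]
Starting from $L(w^2)=2wLw-2|\partial w|^2$, we obtain by induction
\[
L^N(w^2)\equiv(-2)^N|\partial^Nw|^2\pmod{R_N'} .
\]
All the squares $w^2$ lie in one space $\Pi_{n'}$. Let $N_0=\dim\Pi_{n'}$.
Then $L^N(w^2)$ is a linear combination of the functions $L^j(w^2)$ with $j<N_0$, and so belongs to $R_{N_0-1}$.
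\end{proof}

\begin{lemma}\label{lem:fg}
The algebra $R_\infty$ is contained in a finitely generated subalgebra of $K$.
\end{lemma}

\begin{proof}
We use the ranking argument of differential algebra \cite{Ko}.
Order the jets $\partial^\alpha w_k$ lexicographically by $(|\alpha|,k,\alpha)$. Differentiation preserves this order.
Call a jet \emph{bound} if it is algebraic over the field generated by the preceding jets, and \emph{free} otherwise.
Let $K_N$ be the field of fractions of $R_N$.

Let $\theta$ be bound, of order $N-1$.
Differentiating its minimal equation expresses $\partial_i\theta$ as an affine function over $K_{N-1}$ of the jets of order $N$ that precede $\partial_i\theta$.
In particular, $\partial_i\theta$ is bound.
By Dickson's lemma, the bound jets are the derivatives of finitely many of them.
Hence, for large $N$, every jet of order $N$ is an affine function over $K_{N-1}$ of the free jets $z_1,\dots,z_s$ of order $N$.
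These are algebraically independent over $K_{N-1}$.

Take such an $N\ge N_0$ and suppose that $s\ge1$.
Let $z_1$ be a component of $\partial^Nw_k$, and write $\partial^Nw_k=X_0+\sum z_iX_i$ with tensors $X_i$ over $K_{N-1}$.
One component of $X_1$ equals $1$.
By Lemma~\ref{lem:bochner}, $|\partial^Nw_k|^2$ is affine in $z$, so $|X_1|^2=0$.
This is impossible, because $X_1$ is real and $(g^{ij})$ is positive definite at a generic point of $\XX$.

Thus $s=0$, and the jets of order $N$ lie in $R_{N-1}[1/e]$ for some nonzero $e\in R_{N-1}$.
This algebra is closed under every $\partial_i$, so it contains $R_\infty$.
\end{proof}

Let $q+r$ be the transcendence degree of $K$ over $\RR$. We must show that $r=0$.
If $r>0$, the extra derivations of $K$ describe infinitesimal deformations of the eigenfunctions.
The next two lemmas show that these deformations form a vector bundle on all of $\XX$, without singular points.

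Fix $x\in\XX$, and choose $F$ with $\Delta(x)\ne0$ and $F(x)=0$.
Let $\OO$ be the ring of real analytic germs at $x$.
The order of vanishing at $x$ extends to a valuation $\ord$ on the field of fractions of $\OO$, which contains $K$.
An element of order $k$ has a leading form, which is a homogeneous rational function of $F$ of degree $k$.

\begin{lemma}\label{lem:ord}
For every $\RR$-linear derivation $\delta$ of $K$, the numbers $\ord\delta u$, $u\in R_\infty$, are bounded below.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:fg}, after inverting one more element, we find a finitely generated algebra $\mathcal S$ with $R_\infty\subseteq\mathcal S\subseteq K$ and $\delta\mathcal S\subseteq\mathcal S$.
The derivation raises the degree in the generators of $\mathcal S$ by a bounded amount.
Hence $\ord\delta^ku\ge-c(u)-ck$ for $u\in\mathcal S$, with $c$ independent of $u$. For $M>c$ put
\[
\nu(u)=\min_{k\ge0}\,(\ord\delta^ku+Mk),\qquad u\in\mathcal S .
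\]
The map $u\mapsto\sum_k\varepsilon^k\delta^ku/k!$ is a ring homomorphism, and $\nu(u)$ is the order of this series when $\varepsilon$ has weight $M$.
Its leading form is a nonzero element of $\RR(F)[\varepsilon]$.
In this ring, products and sums of squares of nonzero elements are nonzero.
Therefore $\nu$ is a valuation, and $\nu(\sum u_i^2)=2\min\nu(u_i)$.

Choose $M$ so large that $\nu\ge0$ on the jets of order less than $N_0$, and $\nu(g^{ij}-g^{ij}(x))>0$ for all $i,j$.
Since $(g^{ij}(x))$ is positive definite, every tensor $X$ over $\mathcal S$ satisfies
\[
\nu(|X|^2)=2\min\nu(X_{i_1\dots i_N}).
\]
Let $N\ge N_0$ and suppose that $\nu\ge0$ on $R_{N-1}$.
Let $\nu_N$ be the least value of $\nu$ on the jets of order $N$.
Lemma~\ref{lem:bochner} gives $2\nu_N\ge\min(0,\nu_N)$, so $\nu_N\ge0$.
By induction, $\nu\ge0$ on $R_\infty$, and hence $\ord\delta u\ge-M$ there.
\end{proof}

\begin{lemma}\label{lem:free}
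Each $x\in\XX$ has a neighborhood $U$ and a transcendence basis $z_1,\dots,z_{q+r}\in\A$ of $K$ such that the elements $\partial u/\partial z_i\in K$ are analytic on $U$ for all $u\in\A$.
\end{lemma}

\begin{proof}
For $r=0$ take $z=F$.
Otherwise, let $\delta_1,\dots,\delta_r$ be a basis over $K$ of the derivations that annihilate $F$, and put $\dd u=(\delta_1u,\dots,\delta_ru)^T$.
The commutators $[\partial_i,\delta_s]$ also annihilate $F$. Hence there are matrices $B_i$ over $K$ with
\begin{equation}\label{eq:conn}
\dd(\partial_iu)=\nabla_i\,\dd u,\qquad\nabla_i=\partial_i-B_i .
\end{equation}
By \eqref{eq:sandwich}, $\dd\A$ and $\dd R_\infty$ generate the same $\OO$-module $\N_x$, and this module is closed under $\nabla_i$.
Let $\mathcal I$ be the $\OO$-module generated by the determinants $\det(\dd u_1,\dots,\dd u_r)$ with $u_s\in\A$.
It is nonzero and closed under $\partial_i-\tr B_i$.
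By Lemma~\ref{lem:ord}, we can choose $u_1,\dots,u_r$ whose determinant $D_0$ has the least possible order.

We claim that $\mathcal I'=D_0^{-1}\mathcal I$ equals $\OO$.
It contains $\OO$, has $\ord\ge0$, and is closed under operators $\partial_i+b_i$.
Applying these to $1$ shows that $\ord b_i\ge0$.
Suppose that $g\in\mathcal I'\setminus\OO$.
By Krull's intersection theorem, the orders of $g-f$, $f\in\OO$, are bounded above.
Subtracting an $f$ for which the order is largest, we may assume that the leading form of $g$, of degree $k\ge0$, is not a polynomial.
Some derivative of this form of order $k+1$ is then nonzero.
The corresponding product of the operators $\partial_i+b_i$ takes $g$ to an element of $\mathcal I'$ of order $-1$, a contradiction.

By the claim and Cramer's rule, $\dd u_1,\dots,\dd u_r$ is a basis of $\N_x$.
In this basis, the matrices of the $\nabla_i$ and the components of the $\dd w_k$ are analytic on some neighborhood $U$ of $x$, on which we may assume $\Delta\ne0$.
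By \eqref{eq:conn} and the product rule, the components of $\dd u$ are analytic on $U$ for all $u\in R_\infty$.
Take $z=(F,u_1,\dots,u_r)$.
These components are the derivatives $\partial u/\partial u_s$, and $\partial u/\partial F_i=\partial_iu-\sum_s(\partial u/\partial u_s)\,\partial_iu_s$.
\end{proof}

\begin{lemma}\label{lem:trdeg}
The field $K$ has transcendence degree $q$.
\end{lemma}

\begin{proof}
Suppose that $r\ge1$.
The Jacobian matrices between the bases in Lemma~\ref{lem:free} are analytic and invertible on the overlaps of their neighborhoods.
They define a vector bundle $\T$ of rank $q+r$ on $\XX$, with local frames $\mathrm Dz_i$ and global sections $\mathrm Du=\sum(\partial u/\partial z_i)\mathrm Dz_i$, $u\in\A$.
The rule $\mathrm Dz_i\mapsto dz_i$ defines a bundle map of $\T$ onto $T^*\XX$ that takes $\mathrm Du$ to $du$.
Let $\N$ be its kernel, which has rank $r$.
Choose a smooth splitting $\T=T^*\XX\oplus\N$, and write $\mathrm Du=(du,Tu)$.

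First, we show that
\begin{equation}\label{eq:dense}
\{(u,Tu):u\in\A\}\ \text{ is dense in }\ C^\infty(\XX)\times C^\infty(\XX;\N).
\end{equation}
Take $n$ so large that $\Phi_n$ is an embedding and the sections $\mathrm D\phi_k$, $\lambda_k<n$, span every fibre of $\T$.
Given $(f,\eta)$, write $(df,\eta)=\sum f_k\,\mathrm D\phi_k$ with smooth $f_k$.
Then $df=\sum f_k\,d\phi_k$.
Using a tubular neighborhood of $\Phi_n(\XX)$, we find a smooth function $H$ on the ambient space with $H\circ\Phi_n=f$ and $(\partial_kH)\circ\Phi_n=f_k$.
Approximate $H$ in $C^\infty$ by polynomials $P$.
The functions $u=P\circ\Phi_n$ belong to $\A$, and $\mathrm Du=\sum((\partial_kP)\circ\Phi_n)\mathrm D\phi_k$. This proves \eqref{eq:dense}.

Next, in a chart $F$, the section $\mathrm Du-\sum(\partial_iu)\mathrm DF_i$ of $\N$ is represented by $\dd u$.
It differs from $Tu$ by a first order differential operator applied to $u$.
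By \eqref{eq:Lcoord} and \eqref{eq:conn},
\[
\dd(Lu)=\Big(-\sum g^{ij}\nabla_i\nabla_j+\sum(LF_i)\nabla_i\Big)\dd u-\sum(\partial_i\partial_ju)\,\dd g^{ij}+\sum(\partial_iu)\,\dd(LF_i).
\]
Thus, locally,
\begin{equation}\label{eq:TL}
T(Lu)=L_1(Tu)+Qu,\qquad u\in\A,
\end{equation}
where $L_1$ and $Q$ are differential operators with smooth coefficients, and $L_1$ acts on $\N$ with the same scalar principal symbol as $L$.
By \eqref{eq:dense}, the identity \eqref{eq:TL} determines $L_1$ and $Q$, so they are defined globally.

The transpose $L_1^t$ with respect to $\mu^*$ need not be self-adjoint, but it has an eigensection.
Indeed, $\exp(-sL_1^t)$ is a smoothing operator whose trace is asymptotic to $r\operatorname{vol}(\XX)(4\pi s)^{-q/2}$ as $s\downarrow0$ \cite[Chapter~2]{BGV}.
By Lidskii's theorem it has a nonzero eigenvalue for small $s$, and $L_1^t$ preserves the corresponding finite dimensional eigenspace.
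So there are $\zeta\in\CC$ and a smooth section $\chi\ne0$ of $\N^*\otimes\CC$ with $L_1^t\chi=\zeta\chi$.

For $u\in\A\otimes\CC$ put $\ell(u)=\int\chi(Tu)\,d\mu^*$. By \eqref{eq:TL},
\[
|\ell((L-\zeta)u)|=\Big|\int u\,Q^t\chi\,d\mu^*\Big|\ls\|u\|_2 .
\]
Since the spectrum of $L$ is discrete, each $u\in\A\otimes\CC$ can be written as $(L-\zeta)u'+u''$, where $u'\in\A\otimes\CC$, $u''\in\ker(L-\zeta)$, and $\|u'\|_2+\|u''\|_2\ls\|u\|_2$.
The kernel has finite dimension, so $|\ell(u)|\ls\|u\|_2$.
But \eqref{eq:dense} provides a sequence with $u\to0$ and $Tu\to\eta$, where $\int\chi(\eta)\,d\mu^*\ne0$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:alg}]
(a) It is enough to prove the assertion over $\CC$.
In this part only, let $C=\A[1/\Delta]\otimes\CC$, and let $K$ denote its field of fractions.
By Lemmas~\ref{lem:fg} and~\ref{lem:trdeg}, $K$ is a finite extension of $\CC(F)$, and so $K=\CC(F)\,C$.
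Let $e\in K\otimes_{\CC(F)}K$ be the separability idempotent.
It satisfies $(u\otimes1-1\otimes u)e=0$ for all $u\in K$, and multiplication maps it to $1$.

For some nonzero polynomial $p$, the element $p(F)e$ lies in the image of $C\otimes C$.
The derivations $\partial_i\otimes1+1\otimes\partial_i$ preserve this image, and they annihilate $e$ because $e$ is idempotent.
Differentiating until $p$ becomes a nonzero constant, we find that
\[
e=\sum_k a_k\otimes b_k\quad\text{with }a_k,b_k\in C .
\]
Let $B$ be the subalgebra of $C$ generated by $W$, $1/\Delta$ and the $a_k,b_k$.

Let $z:C\to\CC$ be a homomorphism. We show that $B$ is \'etale over $\CC[F]$ at $z$.
The Taylor series $t(u)=\sum_\alpha z(\partial^\alpha u)y^\alpha/\alpha!$ defines a homomorphism $t:C\to\CC[[y]]$ with $t(F)=z(F)+y$.
It makes $\CC[[y]]$ a flat $\CC[F]$-algebra, so $\hat B=B\otimes_{\CC[F]}\CC[[y]]$ has no $\CC[F]$-torsion.
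Put $\hat e=\sum a_k\otimes t(b_k)\in\hat B$.
For $u\in B$, the element $(u\otimes1-1\otimes t(u))\hat e$ is torsion by the defining property of $e$, and so it is zero.

The homomorphism $\hat B\to\CC[[y]]$, $u\otimes f\mapsto t(u)f$, sends $\hat e$ to $1$, and its kernel is generated by the elements $u\otimes1-1\otimes t(u)$.
It follows that $\hat B[1/\hat e]=\CC[[y]]$.
Reducing modulo the powers of $(y)$, we see that the completed local ring of $B$ at $z$ is $\CC[[F-z(F)]]$, as required.

Consequently, there is $h_z\in B$ with $z(h_z)\ne0$ such that $B[1/h_z]$ is \'etale over $\CC[F]$.
This algebra is then closed under every $\partial_i$.
It contains $W$ and $1/\Delta$, so it contains $C$ by \eqref{eq:sandwich}. Thus $C[1/h_z]=B[1/h_z]$.
Since $C$ has countable dimension over $\CC$, each of its maximal ideals is the kernel of some $z$.
Hence finitely many $h_z$ generate the unit ideal, and $C$ is finitely generated and \'etale over $\CC[F]$.

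(b) The function $J_\Psi$ is a sum of finitely many $\Delta_F$.
The spectrum of $\A[1/J_\Psi]$ is therefore covered by the open sets $\{\Delta_F\ne0\}$.
By (a), it is of finite type and smooth of dimension $q$.

(c) By (b), for all large $n$ we have $J_\Psi\in\Pi_n$ and $\A[1/J_\Psi]=\RR[\Phi_n][1/J_\Psi]$.
This gives the statements about the eigenfunctions and, by \eqref{eq:gamma}, about the metric.
The domain $\RR[\Phi_n]$ is the coordinate ring of $V$.
So $V$ is irreducible of dimension $q$, and is nonsingular where $J_\Psi\ne0$, in particular along $\Phi_n(\XX)$.
Near these points $V(\RR)$ is a manifold of dimension $q$.
The compact connected submanifold $\Phi_n(\XX)$ has the same dimension, so it is open and closed in $V(\RR)$.

(d) Let $\Bbbk$ be generated by the coefficients of finitely many polynomials: generators of the ideal of $V$, and polynomials expressing $J_\Psi$, $L\phi_j$ and $J_\Psi^m\Gamma(\phi_j,\phi_k)$ in terms of $\Phi_n$, for $\lambda_j,\lambda_k<n$ and one large $m$.
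Each automorphism of $\CC$ over $\Bbbk$ acts on $\A[1/J_\Psi]\otimes\CC$ through the coefficients.
By the chain rule, this action commutes with $L$.
The algebra consists of smooth functions on $\XX$ and contains all the eigenfunctions.
Hence the automorphism permutes the eigenvalues and preserves their multiplicities.
A number that is transcendental over $\Bbbk$ has an uncountable orbit, so it cannot be an eigenvalue.
\end{proof}

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Gaussian beams}

We use the notation preceding \eqref{eq:amp}, with $Y=Y_0+Y_1Z$.
The following is the classical Gaussian beam construction \cite{Ra}, in the form that we need.

\begin{proposition}\label{prop:beam}
Let $Z\in\mathfrak S$ and $T>0$.
There are a smooth complex phase $\psi$, defined near the curve $\{(t,\gamma(t)):|t|\le T\}$, smooth amplitudes $A_0,A_1,\dots$ supported near this curve, and functions $u_\lambda\in\mathsf{span}_\CC\{\phi_k:\lambda/2\le\lambda_k\le2\lambda\}$ with $\|u_\lambda\|_2\ls1$, such that for every $D$,
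\[
e^{-it\sqrt L}u_\lambda=e^{i\lambda\psi}\sum_{j<D}\lambda^{-j}A_j+O(\lambda^{-D})
\]
uniformly on $[-T,T]\times\XX$. We have
\begin{equation}\label{eq:phase}
\im\psi(t,x)\sim d(x,\gamma(t))^2 .
\end{equation}
On the curve, $\psi=0$, $\partial_t\psi=-1$, $\nabla\psi=\dot\gamma$, $A_0=a_Z$, and
\begin{equation}\label{eq:hess}
\partial_t^2\psi=i,\qquad\nabla^2\psi=\operatorname{diag}(i,Y'Y^{-1}),\qquad\im(Y'Y^{-1})=(Y^{-1})^*(\im Z)Y^{-1}.
\end{equation}
\end{proposition}

We recall where the formulas come from.
The equation $\partial_t\psi+\Gamma(\psi,\psi)^{1/2}=0$ is solved to infinite order along the curve.
Differentiating it twice gives the Riccati equation $M'+M^2+R=0$ for the transversal block $M$ of $\nabla^2\psi$, so that $M=Y'Y^{-1}$.
The longitudinal entry is constant and equals $\partial_t^2\psi$.
The last formula in \eqref{eq:hess} expresses the constancy of $Y^*Y'-Y'^*Y$.
The first transport equation reads $2A_0'/A_0=-\tr M-(\log\rho\circ\gamma)'$, which gives \eqref{eq:amp}.
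Solving the higher transport equations and summing asymptotically yields $v_\lambda$ with $(\partial_t^2+L)v_\lambda=O(\lambda^{-\infty})$ in $C^\infty$.

To obtain $u_\lambda$, shrink the supports so that $|\partial_t\psi+1|\le1/4$, and call a quantity negligible if it is $O((\lambda+\lambda_k)^{-\infty})$.
With $c_k(t)=\langle v_\lambda(t),\phi_k\rangle$, the functions $e^{\pm i\lambda_kt}(\lambda_kc_k\pm ic_k')$ are constant up to a negligible error.
Averaging them against a test function in $t$ and integrating by parts shows that they are negligible, unless the sign is $+$ and $\lambda/2\le\lambda_k\le2\lambda$.
The coefficient $c_0$ is negligible because $\nabla\psi\ne0$.
We may therefore take $u_\lambda$ to be the projection of $v_\lambda(0)$ onto the frequencies in $[\lambda/2,2\lambda]$.

\subsection{Pick functions}

\begin{proposition}\label{prop:pick}
Let $f$ be holomorphic in the lower half plane, with $\im f\ge0$.
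Suppose that $f$ extends continuously, with real values, to an open set $\Omega\subset\RR$ containing a punctured neighborhood of $0$, and that $f(t)=1/t+ct+O(t^2)$ for small real $t$.
Then $c\le0$, and $-f'(t)\ge t^{-2}$ on $\Omega$.
\end{proposition}

Indeed, the Nevanlinna representation is
\[
f(t)=\alpha-\beta t+\int_\RR\Big(\frac1{t-s}+\frac s{1+s^2}\Big)\,dm(s),\qquad\alpha\in\RR,\ \beta\ge0,\ m\ge0 .
\]
The measure $m$ vanishes on $\Omega$ and has an atom of mass $1$ at $0$.
Hence, on $\Omega\cup\{0\}$, the derivative of $f(t)-1/t$ is $-\beta-\int_{s\ne0}(t-s)^{-2}dm(s)\le0$.

\end{document}
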